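# The Covariance Cost of Newton Conditioning with Randomized Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much covariance inflation an averaged Newton method must accept when its inner solver is redrawn at every step, uses at most $m$ Hessian-vector products, and reduces the condition number of the mean drift from $\kappa$ to $K$. The solver may be adaptive and nonlinear, and the step size may be tuned to the unknown Hessian. In dimension $d$, the minimax inflation has two exact thresholds: the condition numbers attained by Chebyshev preconditioners of degrees $m$ and $2m$. The inflation equals one above the first threshold, is linear in $d$ between them, and is exponential in $d$ below the second. The thresholds differ by less than a factor of four. A reweighted rank one sketch attains $K=1$ with a single product and inflation at most $d^2\kappa^{(d+1)/2}$. For $m=o(\sqrt d)$, the exponent $d/2$ is optimal to leading order among all solvers.

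## 1 Introduction

A randomized Newton solve affects an averaged estimator through its mean and through its variation. Chang, Hu, Jiang and Qiao (2026) describe both effects in the tangent space at the target. If $H$ is the Hessian and $\bar P$ the mean solver, the condition number of $\bar PH$ governs how fast the initial error decays. Variation around $\bar P$ enlarges the limiting covariance. Their torus experiment is favorable on both counts: $m$ coordinate sketches give condition number one and inflate the covariance by $1+1/m$, however ill-conditioned $H$ is. In that experiment the sketches are eigenvectors of $H$. We ask what any solver can achieve when the eigenvectors are unknown.

The difficulty is that neither criterion changes when the solver is multiplied by a positive number, even one that depends on $H$. A solver can therefore have perfect conditioning without ever approximating $H^{-1}$. Lower bounds for solving linear systems do not exclude this.

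One formula shows that it does occur. For $s$ uniform on the unit sphere of $\mathbb R^d$, with a star denoting the transpose,

$$
\mathbb E\,\frac{d\,ss^*}{(s^*Hs)^{d/2+1}}=\frac{H^{-1}}{\sqrt{\det H}}. \tag{1}
$$

Rank one sketch and project has exponent $1$ in the denominator. Raising it to $d/2+1$ gives exact Newton conditioning for every Hessian from one product. The remaining question is the cost in covariance.

We answer it for all solvers with a fixed budget. At subexponential cost in the dimension, randomization improves on the condition number of deterministic Chebyshev iteration by less than a factor of four. Any further improvement costs an exponential factor. For bounded drift condition number and $\kappa\to\infty$, the cost is $\kappa^{(1/2+o(1))d}$ in high dimension, as attained by (1).

### 1.1 Related work

The covariance of averaged stochastic approximation goes back to Polyak and Juditsky (1992). For sketch and project solvers (Gower and Richtárik, 2015), Chang et al. (2026) and Du et al. (2026) compute the inflation and show how it decays with replication or inner iteration. Their results evaluate a given solver, whereas we optimize over all solvers. Wang, Ye and Na (2026) remove the inflation by averaging gradients across outer steps. That changes the outer recursion and lies outside our lower bounds.

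The optimality of polynomial iterations for accurate solution of linear systems is classical for deterministic methods (Nemirovsky and Yudin, 1983). Randomized versions are due to Braverman et al. (2020), Dereziński, Epperly and Meyer (2026), and Chen et al. (2026). The last two build on the block Krylov reduction of Chewi et al. (2023). Our first threshold uses a second moment version of that reduction, proved by exposing a Haar matrix gradually as in Lu (2021). The second threshold needs a different argument. Since $d$ products reveal $H$, averaging a noisy solver and applying a query lower bound cannot yield exponential variance.

Identity (1) is a moment identity for the angular Gaussian law of Tyler (1987). Scalar reweighting that makes a Newton estimate proportional to $H^{-1}$ in mean appears in the determinantal averaging of Dereziński and Mahoney (2019). Obtaining degree $2m$ from $m$ products is familiar from Lanczos quadrature (Golub and Meurant, 2010).

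Section 2 defines the solver class and the construction. Section 3 states the bounds, and Section 4 gives exact examples. All proofs are in Appendix A.

## 2 Fixed-budget randomized Newton solves

Identify the target tangent space with $\mathbb R^d$, $d\ge2$. For $\kappa>1$, let $\mathcal H$ be the set of symmetric matrices with $I\preceq H\preceq\kappa I$.

For $m\ge1$, an *$m$-product solver* receives a right hand side $g$ and an independent seed $\Omega$. For $t=1,\dots,m$, it chooses $v_t$ as a Borel function of $(g,\Omega,Hv_1,\dots,Hv_{t-1})$ and observes $Hv_t$. It returns a vector $D$ that is a Borel function of everything observed. It may depend on $d$, $m$, $\kappa$ and the required conditioning, and its other computations are free. For example, $r$ replicas of $J$ rank one sketch and project steps use $rJ$ products. Fixed-length conjugate gradient iterations are also included.

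Let $T_r$ be the Chebyshev polynomials and put $\ell(x)=(\kappa+1-2x)/(\kappa-1)$. Expand a polynomial $q$ of degree at most $2m$ in the $T_k\circ\ell$. The identity $T_{m+k}=2T_mT_k-T_{m-k}$, $1\le k\le m$, then gives

$$
q=q_{\rm lo}+(T_m\circ\ell)\,q_{\rm hi},\qquad \deg q_{\rm lo},\ \deg q_{\rm hi}\le m. \tag{2}
$$

**Algorithm 1** (Reweighted Krylov sketch).

*Input:* $g$, and polynomials $p,q$ of degree at most $2m$ that are positive on $[1,\kappa]$.

1. Draw $s$ uniformly from the unit sphere and compute $Hs,\dots,H^ms$.
2. Compute $s^*p(H)s$ from inner products of $s,Hs,\dots,H^ms$.
3. Return $D=Pg$, where

$$
P=\frac{d\,\{q_{\rm lo}(H)ss^*+T_m(\ell(H))\,ss^*q_{\rm hi}(H)\}}{\{s^*p(H)s\}^{d/2+1}}.
$$

The choice $p(x)=x$, $q=1$ gives the solver in (1).

## 3 Conditioning and minimax inflation

### 3.1 Conditions and covariance criterion

**Drift and covariance.** Take a score $g\sim N(0,I)$, write $\mathbb E_H$ for expectation over $(g,\Omega)$ at a fixed $H$, and set

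$$
\bar P=\mathbb E_H(Dg^*),\qquad Q=\mathbb E_H(DD^*),\qquad V=(\bar PH)^{-1}Q\{(\bar PH)^*\}^{-1}.
$$

For a linear solver $D=Pg$, we have $\bar P=\mathbb EP$ and $Q=\mathbb E(PP^*)$. In that case $V$ is the limiting covariance of the averaged iterate in Theorems 3.1 and 3.4 of Chang et al. (2026), for score covariance $I$. For a nonlinear solver, $\bar P$ is the derivative of the mean direction under a shift of the score, so $\bar PH$ is again the linearized drift. Our proofs use only the displayed definitions.

The sandwich covariance is $V_{\rm sand}=H^{-2}$. The *inflation* is the largest variance ratio over contrasts,

$$
\Lambda(H)=\max_{a\ne0}\frac{a^*Va}{a^*V_{\rm sand}a}=\min\{t:Q\preceq t\bar P\bar P^*\}.
$$

It is at least one, because $Q-\bar P\bar P^*$ is the second moment of $D-\bar Pg$. For linear solvers, a general score covariance $S\succ0$ changes the inflation by at most the condition number of $S$.

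**Conditioning.** A solver is *$K$-conditioned* if $\sup_{H\in\mathcal H}\operatorname{tr}Q<\infty$ and every $H\in\mathcal H$ admits a step $\eta>0$ with

$$
\|I-\eta H^{1/2}\bar PH^{1/2}\|_{\rm op}\le\frac{K-1}{K+1}. \tag{3}
$$

For symmetric $\bar P\succ0$, condition (3) says that the effective condition number $\kappa_{\bar P}$ in Proposition 3.5 of Chang et al. (2026) is at most $K$. We do not require symmetry, and $\eta$ may depend on $H$ arbitrarily. The minimax inflation is

$$
\Lambda^\star(K)=\inf\ \sup_{H\in\mathcal H}\Lambda(H),
$$

where the infimum runs over $K$-conditioned $m$-product solvers. All our upper bounds use bounded linear solvers with symmetric mean.

### 3.2 Reweighted sketches and exact conditioning

**Proposition 3.1.** *Algorithm 1 has mean*

$$
\bar P=\{\det p(H)\}^{-1/2}\,q(H)\,p(H)^{-1}.
$$

*For $1\le K<\kappa$, take $q=1$ and $p(x)=x+\kappa(K-1)/(\kappa-K)$. The resulting solver needs one product, is $K$-conditioned, and has inflation at most $d^2(\kappa/K)^{(d+1)/2}$.*

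Reweighting thus makes rational preconditioners available, up to a scalar that the step size absorbs.

### 3.3 Two thresholds in high dimension

Put

$$
\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad K_r=\coth^2\frac{(r+1)\gamma}{2}.
$$

The Chebyshev preconditioner of degree $r$ attains condition number $K_r$. We have $K_0=\kappa$, and $K_r\sim\kappa/(r+1)^2$ as $\kappa\to\infty$.

**Theorem 3.2.** *Fix $m\ge1$ and $\kappa>1$. For all $d\ge d_0(m,\kappa)$,*

$$
\begin{aligned}
\Lambda^\star(K)&=1 &&\text{if } K\ge K_m,\\
\Lambda^\star(K)&\asymp 1+d\,(K_m-K)^2 &&\text{if } K_{2m}\le K<K_m,\\
\log\Lambda^\star(K)&\asymp \log d+d\,(K_{2m}-K)^2 &&\text{if } 1\le K<K_{2m}.
\end{aligned}
$$

*The constants in the upper and lower bounds depend only on $m$ and $\kappa$.*

The bounds are uniform in $K$, so they also describe the approach to each threshold. Concavity of $\tanh$ gives $K_m/K_{2m}<4$. The exponential regime has the following explicit form.

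**Proposition 3.3.** *Let $d\ge12(m+1)^2$, $1\le K<K_{2m}$ and $\lambda=\log(K_{2m}/K)$. Then*

$$
\{d(d+1)K^2\Lambda^\star(K)\}^{5/2}\ \ge\ \frac{1}{\sqrt\kappa\,d^{m}}\exp\left\{\frac{d\,\min(\lambda,\lambda^2/m)}{64(m+1)}\right\}.
$$

The proof follows the free scalar. An exact identity links the mean outputs of any $m$-product solver on $2m+2$ neighboring spectra. When $K<K_{2m}$, it forces the scale of $\bar P$ to grow by about $K_{2m}/K$ for each pair of eigenvalues that is moved. Moving $L$ pairs multiplies the scale by about $e^{\lambda L}$, while the likelihood ratio of the solver's observations has second moment only $e^{O(L^2/d)}$. The output must then have exponentially large relative variance. A preliminary conditioning step handles solvers whose scale also varies with the eigenvectors.

### 3.4 Ill-conditioning and growing budgets

The next result identifies the power of the condition number.

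**Theorem 3.4.** *For every $d$ and $m$ there is $c_{d,m}>0$ such that, whenever $1\le K<\kappa$,*

$$
\frac{c_{d,m}}{K^{2}}\left(\frac\kappa K\right)^{d/2-9(md)^{2/3}}\ \le\ \Lambda^\star(K)\ \le\ d^2\left(\frac\kappa K\right)^{(d+1)/2}.
$$

For fixed $K$ and $m=o(\sqrt d)$, both exponents of $\kappa$ are $(1/2+o(1))d$. To leading order in the exponent, adaptivity and further products do not improve on one reweighted sketch.

When $\kappa$ is fixed instead, a logarithmic budget removes the exponential cost.

**Corollary 3.5.** *Fix $\kappa>1$ and let $d\to\infty$ with $4\gamma m/\log d\to\beta\in[0,\infty)$. If $\beta<1$, then $\log\Lambda^\star(1)=d^{1-\beta+o(1)}$. If $\beta>1$, then $\Lambda^\star(1)\le d^{1+o(1)}$.*

The critical budget for exact Newton conditioning with polynomial inflation is therefore $(\log d)/(4\gamma)$. For large $\kappa$ this is about $\tfrac18\sqrt\kappa\log d$.

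## 4 Exact examples

**Dependence on the basis.** Uniform coordinate sketches have mean proportional to $\operatorname{diag}(H)^{-1}$. For the torus Hessian $\operatorname{diag}(1,\kappa)$ this gives $\kappa_{\bar P}=1$. After a rotation by $45^\circ$, both diagonal entries equal $(1+\kappa)/2$. Then $\kappa_{\bar P}=\kappa$ for every number of replicas, as for stochastic gradient descent.

**Dependence on the dimension.** Let $d=2$ and let $J$ be rotation by a right angle. The solver $D=J^*HJg=(\det H)H^{-1}g$ uses one product and has $K=\Lambda=1$. Some restriction on $d$ is therefore necessary in the lower bounds.

**Size of the thresholds.** The table evaluates $K_r$ at $\kappa=300$, the largest condition number in the torus experiment.

| Products $m$ | $K_m$: linear cost in $d$ below this | $K_{2m}$: exponential cost in $d$ below this |
|---:|---:|---:|
| 1 | 75.5 | 33.9 |
| 4 | 12.6 | 4.38 |
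| 16 | 1.76 | 1.09 |

## 5 Concluding remarks

Exact Newton conditioning is available at every positive budget, but at a fixed budget its worst-case covariance cost is exponential in the dimension. Guarantees of both small inflation and Newton conditioning need a growing budget, structure in the Hessian, or information carried between steps.

The budget here is a hard cap, so randomly truncated series with only a bounded expected cost are not covered. The constants in Theorem 3.2 and the lower order term in the exponent of Theorem 3.4 remain open.

## Appendix A Proofs

### A.1 Chebyshev weights and solver scale

Let $\rho_r=1/\cosh\{(r+1)\gamma\}$, so that $K_r=(1+\rho_r)/(1-\rho_r)$. Since $\ell(0)=\cosh\gamma$,

$$
q_r(x)=\{1-\rho_rT_{r+1}(\ell(x))\}/x
$$

is a polynomial of degree $r$. It satisfies $|xq_r(x)-1|\le\rho_r$ on $[1,\kappa]$.

The *nodes of order $r$* are the points $1=x_0<\dots<x_{r+1}=\kappa$ with $\ell(x_j)=\cos\{j\pi/(r+1)\}$. Their divided difference weights $\omega_j$ alternate in sign, and $\sum_j\omega_jf(x_j)=0$ for every polynomial $f$ of degree at most $r$. They can be normalized so that

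$$
\omega_j=(-1)^j\alpha_jx_j,\qquad \alpha_j>0,\qquad \sum_{j\ \rm odd}\alpha_j=1,\qquad \sum_{j\ \rm even}\alpha_j=K_r. \tag{4}
$$

The last equality follows by taking $f=q_r$, because $x_jq_r(x_j)=1-(-1)^j\rho_r$.

For the lower bounds, fix a $K$-conditioned solver with $\Lambda=\sup_H\Lambda(H)<\infty$. Let $c(H)$ be the smallest eigenvalue of the symmetric part of $H^{1/2}\bar PH^{1/2}$, and put $b(H)^2=\mathbb E_H\|D\|^2$. Condition (3) gives $c>0$ and $\|\bar P\|_{\rm op}\le\|H^{1/2}\bar PH^{1/2}\|_{\rm op}\le Kc$. Hence, for every unit $u$ with $Hu=xu$,

$$
\frac cx\le u^*\bar Pu\le\frac{Kc}{x},\qquad\text{and}\qquad 0<b^2\le dK^2\Lambda c^2. \tag{5}
$$

Every hard instance below has $1$ as an eigenvalue, so

$$
c\le\operatorname{tr}\bar P=\mathbb E_H(g^*D). \tag{6}
$$

Both $b$ and $c$ are bounded on these instances. We write $G=d(d+1)K^2\Lambda$.

### A.2 Upper bounds

*Proof of Proposition 3.1.* Let $B=p(H)$. Passing to polar coordinates in

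$$
\int zz^*e^{-z^*Bz/2}\,dz=(2\pi)^{d/2}(\det B)^{-1/2}B^{-1}
$$

shows that $\mathbb E\{ss^*(s^*Bs)^{-d/2-1}\}$ is a constant multiple of $(\det B)^{-1/2}B^{-1}$. Taking $B=I$ identifies the constant as $1/d$. Together with (2), this gives the mean.

Define $w(s)=(\det B)^{1/2}(s^*Bs)^{-d/2}$. This is the density of the direction of an $N(0,B^{-1})$ vector relative to the uniform law, so $\mathbb Ew=1$.

For the stated $p$, put $R=p(\kappa)/p(1)=\kappa/K$. The function $x/p(x)$ varies by the factor $K$ on $[1,\kappa]$, which gives (3). Moreover,

$$
\|\bar P^{-1}P\|_{\rm op}^2=d^2w^2\frac{\|Bs\|^2}{(s^*Bs)^2}\le d^2Rw^2,\qquad \mathbb Ew^2\le\sup w\le R^{(d-1)/2}.
$$

Since $\Lambda(H)\le\mathbb E\|\bar P^{-1}P\|_{\rm op}^2$, the inflation bound follows. ∎

*Proof of the upper bounds in Theorem 3.2.* We first bound the second moment of Algorithm 1. Subscripts $\max$ and $\min$ refer to $[1,\kappa]$. The constant Chebyshev coefficient of $q$ is at most $q_{\max}$, and the others are at most $2q_{\max}$ in absolute value. The sup norms of $q_{\rm lo}$ and $q_{\rm hi}$ therefore sum to at most $9mq_{\max}$. For a unit vector $u$,

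$$
\|P^*u\|\le\frac{d\,w(s)}{(\det B)^{1/2}p_{\min}}\Big\{|s^*q_{\rm lo}(H)u|+\|q_{\rm hi}(H)\|_{\rm op}\,|s^*T_m(\ell(H))u|\Big\}.
$$

Cauchy–Schwarz and $\mathbb E(s^*v)^4\le3\|v\|^4/d^2$ give

$$
Q\preceq\frac{141\,m^2d\,q_{\max}^2}{(\det B)\,p_{\min}^2}\,(\mathbb Ew^4)^{1/2}\,I. \tag{7}
$$

Always $(\mathbb Ew^4)^{1/2}\le(p_{\max}/p_{\min})^d$. A better bound holds when $|p-1|\le\epsilon\le1/8$. The function $w$ is the conditional expectation, given the direction, of the likelihood ratio of $N(0,B^{-1})$ to $N(0,I)$. If $B$ has eigenvalues $1+e_i$, Jensen's inequality gives

$$
\mathbb Ew^4\le\prod_i\frac{(1+e_i)^2}{\sqrt{1+4e_i}}\le(1+14\epsilon^2)^{d/2}\le e^{7d\epsilon^2}. \tag{8}
$$

Now put $\rho=(K-1)/(K+1)$. If $K\ge K_m$, the deterministic solver $P=q_m(H)$ has inflation one.

If $K_{2m}\le K<K_m$, choose $\theta\in(0,1]$ with $(1-\theta)\rho_m+\theta\rho_{2m}=\rho$. Then $\theta=O(K_m-K)$. With probability one half return $2(1-\theta)q_m(H)g$. Otherwise return $2\theta$ times the output of Algorithm 1 with $p=1$ and $q=q_{2m}$. The mean is $(1-\theta)q_m(H)+\theta q_{2m}(H)$. It satisfies (3) and is at least $(1-\rho_m)I/\kappa$. By (7) with $w=1$, we have $\|Q\|_{\rm op}=O(1+d\theta^2)$, as required.

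If $K<K_{2m}$, use Algorithm 1 with

$$
p=1-\theta+\theta xq_{2m-1},\qquad q=(1-\theta)q_{2m}+\theta q_{2m-1}.
$$

Here $|p-1|\le\theta\rho_{2m-1}$ and $xq-p=(1-\theta)(xq_{2m}-1)$. Consequently

$$
\left|\frac{xq}{p}-1\right|\le\frac{(1-\theta)\rho_{2m}}{1-\theta\rho_{2m-1}}.
$$

Choose $\theta\in(0,1]$ to make the right side equal $\rho$. Then (3) holds, and $\rho_{2m}-\rho\ge\theta\rho_{2m}(1-\rho_{2m-1})$ gives $\theta=O(K_{2m}-K)$. Also $p_{\max}/p_{\min}\le\kappa$ and $q_{\max}/q_{\min}\le\kappa^2$. Apply (7), using (8) when $\theta\rho_{2m-1}\le1/8$ and the crude bound otherwise. This yields

$$
\Lambda(H)\le141\,m^2\kappa^6d\,\exp\{(4+64\log\kappa)\,d\,\theta^2\rho_{2m-1}^2\}, \tag{9}
$$

which proves the third upper bound. ∎

### A.3 The first threshold

**Lemma A.1.** *If $K<K_m$ and $d\ge d_0(m,\kappa)$, then $\Lambda\ge c_0\,d\,(K_m-K)^2$, where $c_0>0$ depends only on $m$ and $\kappa$.*

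*Proof.* Use the nodes and weights of order $m$. Let $H_0$ have eigenvalue $x_j$ with multiplicity $n_j\ge\lfloor d/(m+2)\rfloor$ and spectral projector $\Pi_j$. Put $H=U^*H_0U$, where $U$ is Haar orthogonal and independent of $(g,\Omega)$.

We construct independent standard Gaussian vectors $z_0=Ug,z_1,\dots,z_{m+1}$ such that

$$
UD\in\mathcal K:=\operatorname{span}\{H_0^iz_k:0\le i\le m,\ 0\le k\le m+1\}. \tag{10}
$$

Expose $g$, $\Omega$ and $z_0$. Maintain a subspace $\mathcal D$, initially $\operatorname{span}(g)$, on which $U$ is known. Given the history, $U$ is uniform among the orthogonal maps with that restriction. By Haar invariance, this remains true after exposing the image or preimage of a vector determined by the history.

At step $t$, choose a unit $v\perp\mathcal D$ with $v_t\in\mathcal D+\mathbb Rv$. Conditionally, $Uv$ is uniform on the unit sphere of $(U\mathcal D)^\perp$. Multiply it by an independent chi variable with $d-\dim\mathcal D$ degrees of freedom, and add an independent standard Gaussian vector in $U\mathcal D$. The result $z_t$ is standard Gaussian and independent of the earlier history.

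Adjoin $v$ to $\mathcal D$. The vector $H_0Uv_t$ is now known. Expose its preimage $Hv_t$ and adjoin that as well. By induction, $U\mathcal D$ then lies in the span of the $H_0^iz_k$ with $i,k\le t$. Finally treat $D$ as $v_{m+1}$, without the multiplication by $H_0$. This proves (10).

Let $Z=[z_0,\dots,z_{m+1}]$ and $W_j=Z^*\Pi_jZ$, and let $e_0$ select the first column. Define

$$
y=\sum_j\frac{\omega_j}{n_j}\Pi_jZe_0,\qquad y'=\sum_j\omega_j\Pi_jZW_j^{-1}e_0.
$$

For $i\le m$ we have $Z^*H_0^iy'=\sum_j\omega_jx_j^ie_0=0$, so $y'\perp\mathcal K$. The inverse Wishart mean is $\mathbb EW_j^{-1}=I/(n_j-m-3)$. Hence, for large $d$ and a constant $C=C(m,\kappa)$,

$$
\mathbb E\|y-y'\|^2=\sum_j\omega_j^2\left(\frac1{n_j-m-3}-\frac1{n_j}\right)\le\frac{C}{d^2}.
$$

On the other hand, (4) and (5) give

$$
\mathbb E(\langle UD,y\rangle\mid U)=\sum_j\frac{\omega_j}{n_j}\operatorname{tr}(U^*\Pi_jU\bar P)\ge c(H)(K_m-K).
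$$

Divide by $c(H)$, take expectations, and use (10), Cauchy–Schwarz and (5):

$$
K_m-K\le\mathbb E\frac{\langle UD,y-y'\rangle}{c(H)}\le(dK^2\Lambda)^{1/2}\,\frac{\sqrt C}{d}.
$$

Since $K\le\kappa$, the lemma follows. ∎

### A.4 An exact cancellation identity

**Lemma A.2.** *Let $x_0,\dots,x_{2m+1}$ be distinct, and suppose $\sum_j\omega_jx_j^i=0$ for $0\le i\le2m$. Let $B$ be a diagonal matrix of order $k+2$ in which every $x_j$ occurs at least three times. Obtain $B_j$ by deleting two occurrences of $x_j$. For Haar $U\in O(k)$, put $H_j=UB_jU^*$, and let $u_j$ be a column of $U$ corresponding to a remaining occurrence of $x_j$.*

*If a $k\times k$ matrix $F(H)$ is computed by a deterministic Borel algorithm with $m$ adaptive products, and each $F(H_j)$ is integrable, then*

$$
\sum_j\omega_j\,\mathbb E\{u_j^*F(H_j)u_j\}=0.
$$

*Proof.* Define a matrix-valued measure on the symmetric matrices by

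$$
\nu(\cdot)=\sum_j\omega_j\,\mathbb E\big[u_ju_j^*\,\mathbf 1\{H_j\in\cdot\}\big].
$$

**Step 1: the Fourier transform $\widehat\nu(T)$ vanishes when $\operatorname{rank}T\le r:=2m$.** By rotation, assume that $T$ is supported on the leading $r\times r$ block. Then $\widehat\nu(T)$ commutes with $I_r\oplus O(k-r)$, so it is block diagonal with a scalar lower block. It suffices to show that its trace and its leading block vanish.

Let $X$ be a $k\times r$ standard Gaussian matrix, and put $W=X^*X$ and $Y_j=X^*B_jX$. The first $r$ rows of $U$ have the law of $W^{-1/2}X^*$. In this representation the leading block of $H_j$ is $W^{-1/2}Y_jW^{-1/2}$. The first $r$ coordinates of $u_j$ are $W^{-1/2}\xi_j$, where $\xi_j^*$ is the corresponding row of $X$. It is therefore enough that the measures

$$
\sum_j\omega_j\,\mathbb P\{(W,Y_j)\in\cdot\},\qquad \sum_j\omega_j\,\mathbb E\big[\xi_j\xi_j^*\,\mathbf 1\{(W,Y_j)\in\cdot\}\big] \tag{11}
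$$

both vanish.

For symmetric $r\times r$ matrices $\Theta_0,\Theta_1$ and $\xi\sim N(0,I_r)$, set

$$
M(x)=I-2\mathrm i(\Theta_0+x\Theta_1),\qquad \varphi(x)=\mathbb E\,e^{\mathrm i\xi^*(\Theta_0+x\Theta_1)\xi}.
$$

Diagonalization gives $\varphi(x)^{-2}=\det M(x)$ and $\mathbb E\{\xi\xi^*e^{\mathrm i\xi^*(\Theta_0+x\Theta_1)\xi}\}=\varphi(x)M(x)^{-1}$. Put $\Phi=\prod_{i=1}^{k+2}\varphi(B_{ii})$. Deleting two copies of $x_j$ multiplies this product by $\det M(x_j)$. The Fourier transforms of (11) at $(\Theta_0,\Theta_1)$ are thus

$$
\Phi\sum_j\omega_j\det M(x_j),\qquad \Phi\sum_j\omega_j\operatorname{adj}M(x_j).
$$

Both vanish, because the determinant and the adjugate are polynomials in $x$ of degree at most $r$.

**Step 2: adaptive products.** Let $\nu_0$ be one entry of $\nu$, and convolve it with a nondegenerate Gaussian law on the symmetric matrices. The result has a Schwartz density $f$ whose Fourier transform vanishes at rank at most $2m$.

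For a matrix $A$ with $m$ columns, the orthogonal complement of $\{H:HA=0\}$ consists of the matrices $AY^*+YA^*$. These have rank at most $2m$. By the Fourier slice theorem, $f$ integrates to zero over every translate of $\{H:HA=0\}$.

Let $\psi$ be a bounded scalar output of an $m$-product algorithm. After $t$ responses, the consistent matrices form an affine space. For $t=m$, the function $\psi$ is constant on that space, so $\psi f$ integrates to zero there. For $t<m$, the next query is fixed on the space, and the responses partition it into parallel affine spaces of the next level. Fubini's theorem and backward induction give $\int\psi f=0$.

If the query maps and the output map are continuous, letting the Gaussian variance tend to zero gives $\int\psi\,d\nu_0=0$. For Borel maps, apply the theorems of Lusin and Tietze to each map, using the image of $|\nu_0|$ under the preceding responses. This produces a continuous algorithm with the same output bound that agrees with the original outside a set of arbitrarily small $|\nu_0|$-measure. Hence $\int\psi\,d\nu_0=0$ in general. Apply this to the truncated entries of $F$ and use dominated convergence. ∎

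### A.5 Growth and stability of the scale

Fix nodes $1=x_0<\dots<x_{N-1}\le\kappa$. A *slice* $\sigma$ of depth $k$ is a family of mutually orthogonal $k$-dimensional subspaces $\sigma_0,\dots,\sigma_{N-1}$. Let $n$ be a vector of nonnegative integers with sum $d-Nk$. Write $\mu_{\sigma,n}$ for the uniform law on the symmetric matrices that act as $x_j$ on $\sigma_j$ and have eigenvalue $x_j$ with multiplicity $n_j$ on the orthogonal complement of the slice. Put

$$
\bar c_\sigma(n)=\int c\,d\mu_{\sigma,n}\in(0,\infty).
$$

On a fixed slice, a product with $H$ can be simulated by one product with its restriction to the complement. Apply Lemma A.2 to the compression of $Dg^*$ to the complement, for fixed $(g,\Omega)$. Integrating over $(g,\Omega)$ and using (5) gives the *growth inequality*

$$
\sum_{\omega_j>0}\frac{\omega_j}{x_j}\,\bar c_\sigma(\tilde n-2e_j)\ \le\ K\sum_{\omega_j<0}\frac{|\omega_j|}{x_j}\,\bar c_\sigma(\tilde n-2e_j). \tag{12}
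$$

Here $e_j$ is a coordinate vector, and $\omega$ is any weight vector supported on $2m+2$ nodes that annihilates polynomials of degree at most $2m$. The vector $\tilde n\ge0$ has sum $d-Nk+2$, with $\tilde n_j\ge3$ on the support of $\omega$.

We next limit how fast $\bar c_\sigma$ can grow. Call an integer vector $\delta$ *admissible for $n$* if its entries sum to zero and

$$
a_j:=(n_j-m)/2-2\max(-\delta_j,0)>0\quad\text{for all }j.
$$

**Lemma A.3.** *Let $H\sim\mu_{\sigma,n}$, with all $n_j\ge m$. A run of the solver has an enlarged transcript $\mathcal T$, which determines $g$ and $D$, with the following properties.*

*(a) Given $\mathcal T$, the law of $H$ is $\mu_{\sigma',n-m\mathbf 1}$ for a slice $\sigma'$ whose depth is larger by $m$.*

*(b) If $\delta$ is admissible, the law of $\mathcal T$ under $n+2\delta$ has a density $\mathcal L$ relative to its law under $n$. Under $n$, this density is independent of $g$, and $\mathbb E\mathcal L^2\le\exp(m\sum_j\delta_j^2/a_j)$.*

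*Proof.* First record $(g,\Omega)$. At query $t$, choose by a fixed Borel rule a unit vector $v$ orthogonal to the current slice, such that $v_t$ lies in the span of $v$ and the slice. Record all spectral components $\Pi_jv$, where $\Pi_j$ is now the spectral projector of $H$ at $x_j$. Adjoin $\Pi_jv$ to $\sigma_j$. These data determine $Hv_t$.

The orthogonal maps fixing the enlarged slice pointwise preserve the previous conditional law. They act transitively on the matrices that remain consistent. This proves (a) by induction.

Given the past, $(\|\Pi_jv\|^2)_j$ is Dirichlet with parameters $A_{tj}=(n_j-t+1)/2$. Given these lengths too, the law of $(\Pi_jv)_j$ does not depend on $n$. Indeed, it is invariant under the orthogonal maps fixing the current slice and $v$, and these act transitively on the possible tuples.

Thus $\mathcal L$ is a product of $m$ Dirichlet likelihood ratios, independent of one another and of $g$. Since $\sum_j\delta_j=0$,

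$$
\mathbb E\mathcal L^2=\prod_{t=1}^m\prod_j\frac{\Gamma(A_{tj})\,\Gamma(A_{tj}+2\delta_j)}{\Gamma(A_{tj}+\delta_j)^2}.
$$

Write $A=\min(A_{tj},A_{tj}+2\delta_j)\ge a_j$. The corresponding factor equals $\prod_{0\le i<|\delta_j|}\{1+|\delta_j|/(A+i)\}$, which is at most $\exp(\delta_j^2/a_j)$. ∎

**Lemma A.4.** *Let $h\ge1$ be an integer, and let $n\ge0$ have sum $d-2hmN$. There is a single slice $\sigma$ of depth $2hm$ such that, for every admissible $\delta$,*

$$
\bar c_\sigma(n+2\delta)\le G^{1/2+2/h}\exp\Big(\frac m2\sum_j\frac{\delta_j^2}{a_j}\Big)\,\bar c_\sigma(n). \tag{13}
$$

*Proof.* The first two steps find a slice on which the first and second moments of $b$ are comparable.

**Step 1.** Hölder's inequality and (6) give

$$
c^2\le(\mathbb E_H\|g\|\|D\|)^2\le(\mathbb E\|g\|^4)^{1/2}\,b\;\mathbb E_H\|D\|\le(d+1)\,b\;\mathbb E_H\|D\|.
$$

By (5), it follows that $\mathbb E_H\|D\|\ge b/G$.

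Start from the slice of depth zero with multiplicities $n+2hm\mathbf 1$. Make $h$ independent runs on the same $H$, enlarging the slice after each as in Lemma A.3. Let $\mathcal T$ be the joint transcript and $Y=\prod_{i\le h}\|D_i\|$. Then $\mathbb E(Y^2\mid H)=b^{2h}$ and $\mathbb E(Y\mid H)\ge G^{-h}b^h$. Hence

$$
G^{-h}\,\mathbb Eb^{2h}\le\mathbb E\{Y\,\mathbb E(b^h\mid\mathcal T)\}\le(\mathbb Eb^{2h})^{1/2}\big[\mathbb E\{\mathbb E(b^h\mid\mathcal T)^2\}\big]^{1/2}.
$$

So $\mathbb E(b^{2h}\mid\mathcal T)\le G^{2h}\,\mathbb E(b^h\mid\mathcal T)^2$ with positive probability. Fix a slice of depth $hm$ arising from such a transcript. Under its law, $\phi(i)=\log\mathbb Eb^i$ satisfies

$$
\phi(2h)-2\phi(h)+\phi(0)\le2h\log G.
$$

**Step 2.** The second differences $\Delta_i=\phi(i+1)-2\phi(i)+\phi(i-1)$ are nonnegative. The left side above equals $\sum_{i=1}^{2h-1}\min(i,2h-i)\Delta_i$, and the weights at odd $i$ sum to at least $h^2/2$. Therefore $\Delta_{2k+1}\le(4/h)\log G$ for some $0\le k<h$.

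Make $h$ further runs from the chosen slice, with outputs $D_i'$ and joint transcript $\mathcal T'$. Reweight the joint law by $\prod_{i\le k}\|D_i'\|^2/\mathbb Eb^{2k}$, and write $\widetilde{\mathbb E}$ for the new expectation. The weight is a function of $\mathcal T'$, so the conditional law of $H$ given $\mathcal T'$ is unchanged. Also $\widetilde{\mathbb E}b^i=e^{\phi(2k+i)-\phi(2k)}$. By Jensen's inequality,

$$
\widetilde{\mathbb E}\,\mathbb E(b^2\mid\mathcal T')=e^{\Delta_{2k+1}}(\widetilde{\mathbb E}b)^2\le G^{4/h}\,\widetilde{\mathbb E}\{\mathbb E(b\mid\mathcal T')^2\}.
$$

Some slice $\sigma$ of depth $2hm$ therefore satisfies $\mathbb Eb^2\le G^{4/h}(\mathbb Eb)^2$ under $\mu_{\sigma,n}$.

**Step 3.** On this slice, apply Lemma A.3(b) and the change of measure argument of Chapman and Robbins (1951). With all expectations taken under $n$, (6) gives

$$
\bar c_\sigma(n+2\delta)\le\mathbb E(\mathcal L\,g^*D)\le(d\,\mathbb E\mathcal L^2)^{1/2}(\mathbb Eb^2)^{1/2}\le(\mathbb E\mathcal L^2)^{1/2}\,G^{2/h}\,\mathbb E(\sqrt d\,b).
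$$

Finally, $\sqrt d\,b\le G^{1/2}c$ by (5). This proves (13). ∎

### A.6 Proofs of the main results

*Proof of Proposition 3.3.* Use the $N=2m+2$ nodes of order $2m$. Take $h=1$ and a vector $n$ with sum $d-2mN$ and $n_j\ge\lfloor d/N\rfloor-2m$. The condition on $d$ gives $n_j-m\ge d/(2N)$. Fix the slice from Lemma A.4, write $\bar c=\bar c_\sigma$, and put

$$
L=\left\lfloor\frac d{16N}\min(1,\lambda/m)\right\rfloor.
$$

Using (4), define two commuting averaging operators,

$$
(\mathsf Ef)(z)=\sum_{j\ \rm even}\frac{\alpha_j}{K_{2m}}f(z-2e_j),\qquad (\mathsf Of)(z)=\sum_{j\ \rm odd}\alpha_jf(z-2e_j).
$$

Inequality (12) says that $\mathsf E\bar c\le e^{-\lambda}\mathsf O\bar c$ at vectors with all entries at least three. Replacing one factor at a time gives

$$
\mathsf E^L\bar c(\tilde n)\le e^{-\lambda L}\,\mathsf O^L\bar c(\tilde n) \tag{14}
$$

whenever $\sum_j\tilde n_j=\sum_jn_j+2L$ and all $\tilde n_j\ge2L+1$.

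The left side is $\mathbb E\,\bar c(\tilde n-2X)$, where $X$ is multinomial with $L$ trials on the $m+1$ even nodes. Some value $X_0$ has probability at least $(L+1)^{-m}\ge d^{-m}$. Take $\tilde n=n+2X_0$, which is allowed because $n_j\ge8L+1$. By (14), there is a count vector $Y_0$ on the odd nodes, with sum $L$, such that

$$
\bar c(n+2\delta)\ge d^{-m}e^{\lambda L}\,\bar c(n),\qquad \delta=X_0-Y_0.
$$

This $\delta$ is admissible, with $a_j\ge d/(4N)-2L\ge d/(8N)$ and $\sum_j\delta_j^2\le2L^2$. Inequality (13) now gives

$$
G^{5/2}\ge d^{-m}\exp(\lambda L-8mNL^2/d)\ge d^{-m}e^{\lambda L/2}.
$$

Removing the floor in $L$ costs at most a factor $e^{\lambda/2}\le\sqrt\kappa$. Taking the infimum over solvers proves the claim. ∎

*Proof of Theorem 3.2.* The upper bounds were proved in Section A.2. The first two lower bounds follow from $\Lambda\ge1$ and Lemma A.1.

Let $K<K_{2m}$. Lemma A.1 gives $\log\Lambda^\star\ge\tfrac12\log d$ for large $d$. Since $(K_{2m}-K)/\kappa\le\lambda\le\log\kappa$, Proposition 3.3 gives

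$$
\log\Lambda^\star\ge c_1d\,(K_{2m}-K)^2-C_1\log d,
$$

with positive constants depending only on $m$ and $\kappa$. Adding $2C_1+2$ times the first inequality to the second proves the third lower bound. ∎

*Proof of Theorem 3.4.* The upper bound is Proposition 3.1. For the lower bound, put $t=(d/m^2)^{1/3}$, so that the claimed exponent is $d/2-9d/t$. If $t\le18$, the claim follows from $\Lambda^\star\ge1$. Assume $t>18$ and set

$$
h=\lfloor t\rfloor,\qquad N=mh,\qquad M=N-1.
$$

We may assume $\kappa>M$, since smaller values are absorbed by $c_{d,m}$.

Take the nodes $x_0=1$ and $x_j=j\kappa/M$ for $1\le j\le M$. For $j\ge1$ let $n_j=\lfloor d/N\rfloor-2hm$, and choose $n_0\ge n_1$ so that the sum is $d-2hmN$. Fix the slice from Lemma A.4 and write $\bar c=\bar c_\sigma$. Put

$$
k=\left\lfloor\frac{n_1-m-2}{4}\right\rfloor\ge\frac14\left(\frac dN-9hm\right)>0,\qquad L=(M-2m)k.
$$

Starting from $n$, we move $L$ pairs of eigenvalues to $x_0$, taking at most $k$ pairs from each other node. Before each move, fewer than $M-2m$ nodes have been used $k$ times. We can therefore select $2m+1$ nodes other than $x_0$ that are still available.

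Let $\omega_0=1$. On the selected nodes, let $-\omega_j$ be the Lagrange weights for evaluation at $x_0$. These weights annihilate polynomials of degree at most $2m$, and $|\omega_j|\le M^{2m}$. If $n'$ is the current vector, (12) with $\tilde n=n'+2e_0$ gives

$$
\bar c(n')\le(2m+1)M^{2m+1}\,\frac K\kappa\,\max_j\bar c(n'+2e_0-2e_j),
$$

where the maximum is over the selected nodes. Make the maximizing move.

After $L$ moves we reach a vector $n+2\delta$ with all $a_j\ge1$. Combining the $L$ inequalities with (13) gives

$$
G^{1/2+2/h}\ge c'_{d,m}\,(\kappa/K)^L.
$$

Thus $\Lambda\ge c_{d,m}K^{-2}(\kappa/K)^{2L/(1+4/h)}$. Finally, $d\ge m^2h^3$ and $h\ge17t/18$, so

$$
\frac{2L}{1+4/h}\ge\frac d2\left(1-\frac{3m}N\right)\left(1-\frac{9hmN}d\right)\left(1-\frac4h\right)\ge\frac d2\left(1-\frac{16}h\right)\ge\frac d2-\frac{9d}t.
$$

This is the claimed exponent. ∎

*Proof of Corollary 3.5.* Here $m=O(\log d)$, and each of $\rho_{2m-1}$, $\rho_{2m}$ and $\lambda=\log K_{2m}$ equals $d^{-\beta/2+o(1)}$. For $\beta<1$, Proposition 3.3 gives $\log\Lambda^\star(1)\ge d^{1-\beta+o(1)}$, since its other terms contribute only $O(\log^2d)$. Bound (9) holds for all $m$ and $d$. With $\theta=1$ it gives

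$$
\Lambda^\star(1)\le d^{1+o(1)}\exp\{d^{1-\beta+o(1)}\},
$$

which proves both upper bounds. ∎
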